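# The Critical Batch Size of SVRG for Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

SVRG-SO estimates the gradient at a snapshot from $n$ samples and keeps that estimate for $m$ inner steps. We ask how large $n$ must be for the method to converge for every $m$, when the gradient variance is at most $\sigma_1^2\|\nabla f(x)\|^2$ and the sample functions are merely differentiable. For smooth, strongly convex objectives, the threshold is exactly $4\sigma_1^2$. Above it, the method converges linearly with a step size independent of $m$ and of the strong convexity parameter. Below it, there is an instance on which every sufficiently small step size gives mean-square divergence for a suitable $m$. Quadratics are not the worst case: their threshold is $\sigma_1^2$. Under the Polyak–Łojasiewicz condition, the threshold is of order $\kappa\sigma_1^2$, where $\kappa$ is the condition number. Drawing $m$ from a geometric distribution makes all three thresholds equal to $\sigma_1^2$.

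## 1 INTRODUCTION

We study the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x):=\mathbb E_\xi[F(x,\xi)].\tag{SO}$$

SVRG [JZ13] corrects each stochastic gradient using the exact gradient at a snapshot point. In (SO), a batch average has to replace that gradient. Its error is drawn once and then repeated throughout the inner loop, so a smaller step size does not average it out.

Snapshots of this kind appear in streaming SVRG [FGKS15], batching SVRG [BAV⁺15] and SCSG [LJ17, LJCJ17]. These analyses give sufficient conditions for convergence, assume smooth sample functions, and take a random inner iterate as the next snapshot. Sahoo's **SVRG-SO** [Sah22] takes the last inner iterate and assumes smoothness only of $f$. That work states convergence guarantees for every batch size, including $n=1$, and concludes that the batch size hardly matters. This leads to our question:

> *What is the smallest snapshot batch for which SVRG-SO converges, whatever the length of its inner loop?*

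There is a natural guess. The relative error of the batch gradient falls below one when $n>\sigma_1^2$, which is the norm test of [BCNW12]. This condition is also the right one if each inner loop is run to convergence without further noise. We show that the guess is correct for quadratics, too small by a factor of exactly four for strongly convex functions, and too small by a factor of order $\kappa$ for Polyak–Łojasiewicz functions. To our knowledge, none of these thresholds was known. They also show that [Sah22, Theorem 1] needs a condition on the batch size.

### 1.1 Notation and Preliminaries

**Gradient Noise.** Let $N(x,\xi)=\nabla F(x,\xi)-\nabla f(x)$. We work with the variance bound $\sigma_0^2+\sigma_1^2\|\nabla f(x)\|^2$. The case $\sigma_0=0$ is the Growth Condition (GC), under which SGD converges linearly [SR13, CV19]. The case $\sigma_0>0$ is the Weak Growth Condition (WGC).

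**Critical Batch Size.** Fix $\sigma_1$ and a class of objectives. Call $n$ *safe* if, for every objective in the class and every oracle satisfying GC, there is $\eta_0>0$ such that $\mathbb E f(X_k)\to\min f$ for all $\eta\le\eta_0$, all $m$ and all $X_1$. A number $n^*$ is *critical* if every $n>n^*$ is safe and no $n<n^*$ is.

We write $\|\cdot\|$ for the Euclidean norm, $|Y|_2=(\mathbb E\|Y\|^2)^{1/2}$, and

$$\Delta_k=\mathbb E f(X_k)-\min f,\qquad a_k=\mathbb E\|\nabla f(X_k)\|^2,\qquad \tau=m\eta,\qquad\kappa=L/\mu.$$

A function is $\mu$-PL if $\|\nabla f\|^2\ge2\mu(f-\min f)$ everywhere [KNS16].

Table 1: Critical batch size for smooth objectives. In the second row, the mean of $m$ is arbitrary.

| Inner loop length | Strongly convex quadratic | Strongly convex | PL |
|---|---|---|---|
| Fixed | $\sigma_1^2$ | $4\sigma_1^2$ | $\Theta(\kappa\sigma_1^2)$ |
| Geometric | $\sigma_1^2$ | $\sigma_1^2$ | $\sigma_1^2$ |

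## 2 MAIN RESULTS

The first two assumptions are in force throughout. The third is used only where stated.

**Assumption 1** (Smoothness). *$f$ attains its minimum and $\nabla f$ is $L$-Lipschitz.*

**Assumption 2** (Unbiased Gradients, Affine Variance). *Each $F(\cdot,\xi)$ is differentiable, and for every $x$,*
$$\mathbb E N(x,\xi)=0,\qquad \mathbb E\|N(x,\xi)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f(x)\|^2.$$

**Assumption 3** (Convexity). *$f-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$.*

**Algorithm 1** SVRG-SO [Sah22]. All samples are fresh and independent.

1. Fix $\eta>0$, integers $m,n\ge1$ and $X_1\in\mathbb R^d$. For $k=1,2,\dots$, perform steps 2–4.
2. Set $G(X_k)=\frac1n\sum_{i=1}^n\nabla F(X_k,\xi_i)$ and $x_0=X_k$.
3. For $0\le j<m$, set $x_{j+1}=x_j-\eta\big(\nabla F(x_j,\xi_j')-\nabla F(X_k,\xi_j')+G(X_k)\big)$.
4. Set $X_{k+1}=x_m$.

**Remark 1.** *Let $e=G(X_k)-\nabla f(X_k)$. Given $e$, the inner loop is unbiased SGD on the tilted function $h=f+\langle e,\cdot\rangle$:*
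$$x_{j+1}=x_j-\eta(\nabla h(x_j)+\zeta_j),\qquad \zeta_j=N(x_j,\xi_j')-N(X_k,\xi_j').\tag1$$

### 2.1 Convergence Analysis

The upper bound rests on a Lyapunov inequality for one epoch. Proofs are in the appendices.

**Lemma 1.** *Suppose Assumption 3 holds and $\eta L\le\frac12$. Define*
$$\gamma=\Big(\frac2{\sqrt n}+31\sqrt{\eta L}\Big)^2,\qquad q=\sigma_1^2\gamma,\qquad V_k=a_k+\frac4\tau\Delta_k.$$
*If $q<1$, then for every $m$,*
$$V_{k+1}\le V_k-(1-q)a_k+\gamma\sigma_0^2.\tag2$$

A step size with $q<1$ exists exactly when $n>4\sigma_1^2$, and it can be chosen independently of $m$ and $\mu$.

**Theorem 1** (convex, above the threshold). *Under the hypotheses of Lemma 1, the following hold for every $m$, under GC or WGC.*

*(i) If $\mu>0$, then with $\rho=1-(1-q)\frac{\mu\tau}{2+\mu\tau}$,*
$$\Delta_{k+1}\le\frac{2+L\tau}{2+\mu\tau}\,\rho^k\Delta_1+\frac{\gamma\sigma_0^2}{2\mu(1-q)}.$$

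*(ii) If $\mu\ge0$, then*
$$\frac1K\sum_{k=1}^Ka_k\le\frac{V_1}{(1-q)K}+\frac{\gamma\sigma_0^2}{1-q}.$$

**Theorem 2** (strongly convex, below the threshold). *Let $n<4\sigma_1^2$. There are a smooth, strongly convex $f$ on a finite-dimensional space, continuously differentiable samples satisfying GC, a point $X_1$, and constants $T,c>0$ and $\theta>1$ with the following property. For every sufficiently small $\eta$ and $m=\lceil T/\eta\rceil$,*
$$\Delta_k\ge c\,\theta^k\qquad\text{for all }k.$$

**Theorem 3** (PL). *Assume GC.*

*(i) If $f$ is $\mu$-PL, $\eta L\le1$ and $\kappa\sigma_1^2(\frac1n+2\eta L)\le\frac14$, then $\Delta_{k+1}\le\frac12\big(1+(1-\frac{\mu\eta}2)^m\big)\Delta_k$.*

*(ii) There are universal constants $c_0,\kappa_0>0$ such that, if $\kappa\ge\kappa_0$ and $n<c_0\kappa\sigma_1^2$, the divergence in Theorem 2 occurs for a PL function with a unique minimizer and condition number at most $\kappa$.*

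**Theorem 4** (quadratic objective or geometric loop length). *Assume GC and $\eta L\le1$. Then $\Delta_k\to0$ linearly in each of the following cases.*

*(i) $f$ is a strongly convex quadratic, $m$ is arbitrary, and $\sigma_1^2(\frac1n+432\eta L)<1$.*

*(ii) $f$ is PL, each epoch draws an independent geometric $m\in\{0,1,\dots\}$ with any fixed positive mean, and $\sigma_1^2(\frac1n+4\eta L)<1$.*

*Conversely, if $n<\sigma_1^2$, both variants diverge on a one-dimensional quadratic once $m$, or its mean, is large enough.*

**Discussion.** The constant four has a geometric explanation. For small $\eta$, the inner loop follows the flow $\dot x=-\nabla f(x)-e$, so $\|\nabla f(x)\|\le\|e\|+\|\dot x\|$. Convexity makes the speed nonincreasing, and an energy balance bounds its long-run mean square by that of $e$. The gradient at the end of an epoch is therefore at most twice the snapshot error, in the same averaged sense.

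Equality requires the flow to finish by moving directly against the force $-e$ at full speed. Quadratic flows cannot do this. Convex flows can come arbitrarily close, by making many small turns on shorter and shorter time scales. Spiralling convex gradient curves were studied in [MP91, DLS10]. Our construction makes such a reversal occur at the end of successive epochs.

The guarantee in [Sah22, Theorem 1] already fails for $f(x)=x^2/2$, $n=1$ and $\sigma_1^2=2$ (Appendix F). Its proof averages over the batch while holding the inner iterate fixed, although that iterate depends on the batch. Theorem 1 corrects the guarantee and improves its rate. Take $n=m=\lceil16(1+\sigma_1^2)\rceil$ and $\eta^{-1}=124^2L(1+\sigma_1^2)$, so that $q\le9/16$. Under GC, accuracy $\varepsilon$ then costs $\mathcal O((1+\sigma_1^2)\kappa\log(\Delta_1/\varepsilon))$ gradients, matching the usual SGD bound. The parameters in [Sah22] require order $(1+\sigma_1^2)\kappa^3$ gradients per epoch.

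## 3 CONCLUSION

The critical batch size of SVRG-SO on smooth, strongly convex problems is $4\sigma_1^2$. Convexity makes this threshold independent of the condition number, and the fixed stopping time causes the factor four. Our extremal instances have large dimension and condition number, and we do not require their samples to be convex. The boundary case $n=4\sigma_1^2$ remains open, as do the exact thresholds for fixed $\kappa$ and for convex samples.

## A Preliminaries

Write $\beta=\sqrt{\eta L}$ and assume $\beta\le1$. For fixed $m$, all iterates have finite second moments, by induction. Smoothness gives $\|\nabla f\|^2\le2L(f-\min f)$.

If $h$ is convex and $L$-smooth, the map $\Gamma(x)=x-\eta\nabla h(x)$ is nonexpansive. Applying this to $x$ and $\Gamma x$ gives $\|\nabla h(\Gamma x)\|\le\|\nabla h(x)\|$.

The next lemma is a discrete form of a classical estimate for gradient flows [AGS08, Chapter 4]. The potential is of the type used in [TB19].

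**Lemma 2.** *For convex, $L$-smooth $h$, all $z_0,v$ and all integers $t\ge1$,*
$$\|\nabla h(\Gamma^tz_0)\|^2\le\|\nabla h(v)\|^2+\frac{\|z_0-v\|^2}{t^2\eta^2}.$$

*Proof.* Let $z_i=\Gamma^iz_0$ and $g_i=\nabla h(z_i)$. Smoothness and convexity give
$$h(z_{i-1})-h(z_i)\ge\eta\langle g_i,g_{i-1}\rangle+\tfrac1{2L}\|g_i-g_{i-1}\|^2\ge\tfrac\eta2(\|g_{i-1}\|^2+\|g_i\|^2).$$
Expanding the square and using convexity together with this inequality,
$$\|z_i-v\|^2\le\|z_{i-1}-v\|^2-2\eta(h(z_i)-h(v))-\eta^2\|g_i\|^2.$$
Hence $E_i=\|z_i-v\|^2+2i\eta(h(z_i)-h(v))+i^2\eta^2\|g_i\|^2$ satisfies
$$E_i-E_{i-1}\le i(i-1)\eta^2(\|g_i\|^2-\|g_{i-1}\|^2)\le0.$$
Finally, $h(z_t)-h(v)\ge\langle\nabla h(v),z_t-v\rangle$ implies $E_t\ge t^2\eta^2(\|g_t\|^2-\|\nabla h(v)\|^2)$. □

We need the gradient norm to remain almost monotone under noise, with leading constant one and no dependence on $m$. The constant-step last-iterate bounds for function values in [LZ24, ASSK25] have noise terms that grow with the horizon. We instead chain Lemma 2 over geometric time scales, a device used in other forms in [All18, JNN19].

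**Lemma 3.** *In (1), suppose $f$ is convex and $\mathbb E\|\zeta_j\|^2\le\sigma^2$ for all $j$. Then, for $i\le j$,*
$$|\nabla h(x_j)|_2\le|\nabla h(x_i)|_2+\tfrac72\beta\sigma.$$

*Proof.* Assume $i<j$, and let $\ell=\lceil\beta^{-2}\rceil\le2\beta^{-2}$. Put $t_0=j$ and $t_r=\max\{i,t_{r-1}-2^{r-1}\ell\}$, stopping at the first $R$ with $t_R=i$. Let $v_r=\Gamma^{t_{r-1}-t_r}x_{t_r}$.

The $\zeta_j$ are martingale differences for a filtration containing $e$. Nonexpansiveness therefore gives
$$\mathbb E\|x_{t_{r-1}}-v_r\|^2\le2^{r-1}\ell\eta^2\sigma^2.$$
For $r<R$, apply Lemma 2 with $z_0=x_{t_r}$, $v=v_{r+1}$ and $t=2^{r-1}\ell$ to get
$$|\nabla h(v_r)|_2^2\le|\nabla h(v_{r+1})|_2^2+2^{2-r}\sigma^2/\ell.$$
Since $\|\nabla h(v_R)\|\le\|\nabla h(x_i)\|$, summing yields $|\nabla h(v_1)|_2\le|\nabla h(x_i)|_2+2\beta\sigma$. Also, $|\nabla h(x_j)-\nabla h(v_1)|_2\le L\eta\sigma\sqrt\ell\le\sqrt2\beta\sigma$. Add these bounds. □

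**Lemma 4.** *Suppose GC holds and $\nabla f(0)=0$. Let $\eta\le1$ and $m=\lceil T/\eta\rceil$, and let $x(t)$ solve $\dot x=-\nabla f(x)-e$ with $x(0)=X_k$. Then, for some $C=C(L,T,\sigma_1)$,*
$$\mathbb E\big[\|X_{k+1}-x(T)\|^2\mid X_k,e\big]\le C\eta(\|X_k\|^2+\|e\|^2).$$

*Proof.* Condition on $X_k,e$ and put $R^2=\|X_k\|^2+\|e\|^2$. The Euler iterates $\bar x_j$ of this Lipschitz equation satisfy $\|\bar x_j\|\le CR$ and $\|\bar x_m-x(T)\|\le C\eta R$. By (1) and GC, $d_j=\mathbb E\|x_j-\bar x_j\|^2$ satisfies $d_0=0$ and
$$d_{j+1}\le(1+\eta L)^2d_j+C\eta^2(R^2+d_j).$$
Iterating gives $d_m\le C\eta R^2$. □

## B Proof of Lemma 1

Fix an epoch and define
$$\delta_j=\mathbb Ef(x_j)-\min f,\qquad S=\sigma_0^2+\sigma_1^2a_k,\qquad b=\max_{0\le j\le m}|\nabla f(x_j)|_2,\qquad\bar S=\sigma_0^2+\sigma_1^2b^2.$$
Then $|e|_2^2\le S/n$ and $|\zeta_j|_2^2\le4\bar S$.

**Inner noise.** Lemma 3 with $i=0$ gives $b\le\sqrt{a_k}+2\sqrt{S/n}+7\beta\sqrt{\bar S}$. Since $\sqrt{\bar S}\le\sqrt S+\sigma_1(b-\sqrt{a_k})$,
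$$(1-7\beta\sigma_1)\sqrt{\bar S}\le(1+2\sigma_1/\sqrt n)\sqrt S.\tag3$$
The condition $q<1$ implies $2\sigma_1/\sqrt n<1$ and $\beta\sigma_1<1/31$. Thus $\bar S\le9S$.

**Energy balance.** Use smoothness and the identity $2\langle\nabla f,\nabla h\rangle=\|\nabla f\|^2+\|\nabla h\|^2-\|e\|^2$. Without any convexity, they give
$$\frac2\eta(\delta_{j+1}-\delta_j)\le|e|_2^2-|\nabla f(x_j)|_2^2-(1-\beta^2)|\nabla h(x_j)|_2^2+\beta^2|\zeta_j|_2^2.\tag4$$
As $\beta^2\le\frac12$, we have $\beta^2\|\nabla h\|^2\le\|\nabla f\|^2+2\beta^2\|e\|^2$. Averaging (4) over $j$ therefore yields
$$H:=\frac1m\sum_{j<m}|\nabla h(x_j)|_2^2\le\Big(\frac1n+38\beta^2\Big)S+\frac2\tau(\Delta_k-\Delta_{k+1}).\tag5$$

**Last iterate.** Choose $i<m$ with $|\nabla h(x_i)|_2^2\le H$. Lemma 3 gives
$$\sqrt{a_{k+1}}\le|\nabla h(x_m)|_2+|e|_2\le\sqrt H+(n^{-1/2}+21\beta)\sqrt S.$$
Square, use $(x+y)^2\le2x^2+2y^2$, and insert (5):
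$$a_{k+1}+\frac4\tau(\Delta_{k+1}-\Delta_k)\le\Big(\frac4n+\frac{84\beta}{\sqrt n}+958\beta^2\Big)S\le\gamma S.$$
This is (2). □

## C Proof of Theorem 1

Summing (2) proves (ii). For (i), the bounds $2\mu\Delta_k\le a_k\le2L\Delta_k$ give
$$\frac{2(2+\mu\tau)}\tau\Delta_k\le V_k\le\min\Big\{\frac{2+\mu\tau}{\mu\tau}a_k,\ \frac{2(2+L\tau)}\tau\Delta_k\Big\}.$$
Hence (2) implies $V_{k+1}\le\rho V_k+\gamma\sigma_0^2$, and so $V_{k+1}\le\rho^kV_1+\gamma\sigma_0^2/(1-\rho)$. The same bounds convert this into the stated inequality. □

## D Proof of Theorem 2

We first reduce divergence to a property of one planar flow, and then construct that flow. Let $\mathbf i=(1,0)$.

### D.1 From a Planar Flow to Divergence

For $\varphi:\mathbb R^2\to\mathbb R$ even in its first argument, define its *lift* to $\mathbb R^D\times\mathbb R$ by $\Phi(y,z)=\varphi(\|y\|,z)$. A convex function that is even in $u_1$ is nondecreasing in $u_1\ge0$, so its lift is convex. Applying this to $\frac L2\|u\|^2\pm\varphi$ and to $\varphi-\frac\mu2\|u\|^2$ shows that lifting preserves $L$-smoothness and $\mu$-strong convexity. For a unit vector $\nu$,
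$$\nabla\Phi(u_1\nu,u_2)=(\partial_1\varphi(u)\,\nu,\ \partial_2\varphi(u)).$$

**Lemma 5.** *Let $L,T,g>0$. Suppose that for every sufficiently large $M$ there is $\varphi:\mathbb R^2\to\mathbb R$ such that:*

*(a) $\varphi$ is even in $u_1$, and $\varphi(Mu)=M^2\varphi(u)$;*

*(b) $\nabla\varphi$ is $L$-Lipschitz, and $\langle\nabla\varphi(u),u\rangle\ge0$;*

*(c) the solution of $\dot u=\mathbf i-\nabla\varphi(u)$, $u(0)=0$, satisfies $\|\nabla\varphi(u(T))\|\ge g$.*

*If $n<g^2\sigma_1^2$, the divergence in Theorem 2 occurs for a block-separable sum of functions $\lambda^2\Phi(\cdot/\lambda)$, where $\Phi$ is the lift of one such $\varphi$.*

*Proof.* **Objective.** Choose $\theta>1$ and $0<r\le g/(4L)$ with
$$n\theta^2<\sigma_1^2(g-2Lr)^2.\tag6$$
Choose an integer $p\ge2$ so large that $\varphi$ exists for $M=\theta^p$ and
$$M>\max\{3T,\ 6TL/g,\ 8T\exp(LT)/r\}.\tag7$$
The dimension $D$ will be chosen after these constants, and $\eta$ last.

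Let $x$ consist of $p$ blocks $x^{[i]}=(y^{[i]},z^{[i]})\in\mathbb R^D\times\mathbb R$, indexed modulo $p$. Set
$$f(x)=\sum_{i=0}^{p-1}\theta^{2i}\Phi(x^{[i]}/\theta^i).$$
By (a), the summand is unchanged when $i$ is replaced by $i+p$. By (a) and (b), $f$ is $L$-smooth and minimized at $0$.

Conditions (b) and (c) give $g/L\le\|u(T)\|\le T$. Define
$$\Sigma=\{(u_1(T)\nu,u_2(T)):\|\nu\|=1\}.$$
By mollifying a function of the distance to $\Sigma$, choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ within distance $r$ of $\Sigma$, vanishes beyond distance $2r$, and has $\|\nabla\chi\|\le2/r$. For $U\in\operatorname{supp}\chi$,
$$\|\nabla\Phi(U)\|\ge g-2Lr\ge g/2,\qquad g/(2L)\le\|U\|\le2T.\tag8$$

**Samples.** For $l\ge1$, put
$$\chi_l(x)=\chi(x^{[l]}/\theta^l),\qquad\psi_l=\chi_l\prod_{l'>l}(1-\chi_{l'}).$$
By (8), only finitely many $\chi_l$ are nonzero on any bounded set. Summing a geometric series gives $\|\nabla\psi_l\|\le C\theta^{-l}$, with $C$ independent of $D$ and $l$.

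Let $\Lambda:\mathbb R^D\to\mathbb R^D$ be a smooth, $1$-Lipschitz radial truncation that is the identity on the unit ball and has $\|\Lambda\|\le2$. Let $\xi$ have $p$ independent blocks with law $\mathcal N(0,I_D/D)$. Define
$$F(x,\xi)=f(x)+\sum_{l\ge1}F_l(x,\xi),\qquad F_l=\sqrt n\,\theta^{2l+2}\psi_l(x)\big\langle\xi^{[l+1]},\Lambda(y^{[l+1]}/\theta^{l+1})\big\rangle.$$
Each $F_l$ is smooth in $x$ and linear in $\xi$, so the values and gradients of $F$ are unbiased.

The gradient $\nabla F_l$ vanishes off $\operatorname{supp}\chi_l$. On that support, (6) and (8) give, for large $D$,
$$|\nabla F_l(x,\xi)|_2\le\sqrt n\,\theta^{l+1}(1+C/\sqrt D)\le\sigma_1\|\nabla_{x^{[l]}}f(x)\|.$$
By (7) and (8), the indices $l$ with $x\in\operatorname{supp}\chi_l$ are distinct modulo $p$. Their noise terms are thus independent, and their variances are bounded using different blocks of $\nabla f(x)$. Summing the variances proves GC at every $x$.

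**One epoch.** Let $\mathcal G_k$ be the set of $x$ satisfying
$$\operatorname{dist}(x^{[k]}/\theta^k,\Sigma)<r,\qquad\|x^{[k-j]}\|\le(2+j/p)T\theta^{k-j}\quad(0\le j<p).$$
The condition for $j=0$ follows from the first condition. These sets are nonempty, and we take $X_1\in\mathcal G_1$.

Suppose $X_k\in\mathcal G_k$. For every $l>k$, we have $\|X_k^{[l]}\|<3T\theta^l/M$, so $\chi_l$ vanishes near $X_k$. Also, $\chi_k=1$ near $X_k$. Thus $\psi_k=1$ there, all other $\psi_l$ vanish, and the truncation in $F_k$ is inactive. The snapshot error is therefore $\theta^{k+1}Z$ in the coordinates $y^{[k+1]}$ and zero elsewhere, where $Z\sim\mathcal N(0,I_D/D)$.

Take $D$ so large that the event $\big|\|Z\|-1\big|\le1/M$ has probability greater than $1/\theta$. On this event, consider the tilted flow from $X_k$, which separates over the blocks.

In block $k+1$, the variable $U=x^{[k+1]}/\theta^{k+1}$ solves $\dot U=-\nabla\Phi(U)-(Z,0)$, with $\|U(0)\|\le3T/M$. Compare it with $(u_1(t)\nu,u_2(t))$ for $\nu=-Z/\|Z\|$. Grönwall's inequality and (7) give
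$$\operatorname{dist}(U(T),\Sigma)\le4T\exp(LT)/M<r/2.$$
The other blocks have no tilt, so their norms do not increase, by (b). In passing from $\mathcal G_k$ to $\mathcal G_{k+1}$, the permitted norm of each of them increases by at least $T\theta^k/(pM)$. Consequently, $\mathcal G_{k+1}$ contains a ball of radius $c'\theta^k$ about the endpoint of the flow, with $c'>0$ independent of $k$.

**Divergence.** On the same event, $\|X_k\|+\|e\|\le C\theta^k$. By Lemma 4 and Markov's inequality, $X_{k+1}$ misses this ball with conditional probability $\mathcal O(\eta)$, uniformly in $k$, $X_k$ and $Z$. For all small $\eta$, the transition from $\mathcal G_k$ to $\mathcal G_{k+1}$ therefore has probability at least $1/\theta$.

Hence $\mathbb P(X_k\in\mathcal G_k)\ge\theta^{-k}$. By (8), $a_k\ge g^2\theta^k/4$, and so $\Delta_k\ge g^2\theta^k/(8L)$. □

### D.2 A Convex Flow That Reverses Its Velocity

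Fix $g\in(0,2)$ with $n<g^2\sigma_1^2$. It remains to verify Lemma 5 with strongly convex $\varphi$.

**A polygonal curve.** For an integer $J\ge3$, let $\alpha=\pi/J$, $\lambda=\cos^2\alpha$ and
$$v_i=\lambda^i(\cos i\alpha,\sin i\alpha),\qquad0\le i\le J.$$
Then $v_0=\mathbf i$ and $v_J=-\lambda^J\mathbf i$. Since $\lambda^J\to1$, we may fix $J$ with $1+\lambda^J>g$. Since $\lambda<\cos\alpha$,
$$b_0:=\min_{i<J}\langle v_i-v_{i+1},v_{i+1}\rangle\in(0,1].$$
Put $\omega=b_0/4$, $t_0=0$ and $t_{i+1}=t_i+\omega^i$. Let the curve $P$ start at $0$ and have velocity $v_i$ on $I_i=[t_i,t_{i+1}]$. As $\omega\le1/4$, it satisfies $\|P\|\le4/3$ and $P_1\ge0$.

Define $E(t)=-\int_0^t\|\dot P\|^2$ and the affine functions $\ell_i(u)=E(t_i)-\langle v_i,u-P(t_i)\rangle$. We claim that
$$E(t)-\ell_i(P(t))=\int_{t_i}^t\langle v_i-\dot P,\dot P\rangle\ge0\qquad(0\le t\le t_{J+1}).\tag9$$
The integral is zero on $I_i$. For $t<t_i$, it is strictly positive, because all earlier speeds exceed $\|v_i\|$. On $I_{i+1}$, the integrand is at least $b_0$. After $I_{i+1}$, the integrand is at least $-2$, so the integral is at least $\omega^{i+1}\big(b_0-\frac{2\omega}{1-\omega}\big)\ge0$. This proves (9).

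**A convex function with this flow.** Set
$$w_0(u)=\max\Big\{3\|u\|-6,\ \max_{0\le i\le J}\big(|u_1|+\ell_i(|u_1|,u_2)\big)\Big\}.$$
Each vector $\mathbf i-v_i$ has nonnegative first coordinate and norm at most $2$. Thus $w_0$ is convex, even in $u_1$ and $3$-Lipschitz.

The piece $i=0$ is identically zero, and (9) at $t=0$ gives $\ell_i(0)<0$ for $i\ge1$. Hence $w_0$ is nonnegative, vanishes near $0$, and equals $3\|u\|-6$ for $\|u\|\ge6$.

The function $h_0=w_0-u_1$ dominates every $\ell_i$, and by (9) it equals $\ell_i$ on $P(I_i)$. Therefore $-\dot P\in\partial h_0(P)$ almost everywhere.

**Smoothing.** Let $w$ be the convolution of $w_0$ with a smooth radial probability density supported in a ball of small radius $\epsilon$. Then $w$ is convex, nonnegative, even in $u_1$, and zero on a ball of some radius $r_0>0$. Moreover,
$$|w-w_0|\le3\epsilon,\qquad\|\nabla w\|\le3,\qquad\|\nabla^2w(u)\|\le C_\epsilon/\|u\|.$$
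Let $h_\epsilon=w-u_1$, and let $\dot u=-\nabla h_\epsilon(u)$ with $u(0)=0$. The subgradient inequalities give
$$\tfrac12\tfrac d{dt}\|u-P\|^2\le h_\epsilon(P)-h_\epsilon(u)+h_0(u)-h_0(P)\le6\epsilon.$$
So $u\to P$ uniformly as $\epsilon\to0$. For small $\epsilon$, the mean value theorem on $I_J$ provides a time $T$ with $\dot u_1(T)<1-g$. Fix this $\epsilon$ and $T$. Then
$$\partial_1w(u(T))=1-\dot u_1(T)>g.\tag{10}$$

**Self-similarity.** For $M\ge2$, define
$$\varphi(u)=\frac{\|u\|^2}{2M}+\sum_{j\in\mathbb Z}M^{2j}w(u/M^j).$$
The series and its gradient converge locally uniformly. The function $\varphi$ satisfies (a), is $1/M$-strongly convex, and is minimized at $0$. The Hessian of every partial sum of the series has norm at most
$$\sum_{j:\ \|u\|/M^j\ge r_0}C_\epsilon M^j/\|u\|\le2C_\epsilon/r_0.$$
Thus (b) holds with $L$ independent of $M$.

On a fixed bounded set, the terms with $j\ge1$ vanish for large $M$, while those with $j\le-1$ contribute at most $3/(M-1)$ to the gradient. Hence $\nabla\varphi\to\nabla w$ locally uniformly as $M\to\infty$. Continuous dependence of the flow and (10) give (c) for all large $M$.

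The objective produced by Lemma 5 is $1/M$-strongly convex, which proves Theorem 2. □

## E Proof of Theorem 3

### E.1 Convergence

Under GC, $|\zeta_j|_2^2\le2\sigma_1^2(|\nabla f(x_j)|_2^2+a_k)$. So (4) gives
$$\frac2\eta(\delta_{j+1}-\delta_j)\le\sigma_1^2\Big(\frac1n+2\beta^2\Big)a_k-(1-2\beta^2\sigma_1^2)|\nabla f(x_j)|_2^2.\tag{11}$$
By the hypotheses and $a_k\le2L\Delta_k$, the right side is at most $\mu\Delta_k/2-\mu\delta_j$. Therefore
$$\delta_{j+1}-\Delta_k/2\le(1-\mu\eta/2)(\delta_j-\Delta_k/2).$$
Iterating from $\delta_0=\Delta_k$ proves (i).

### E.2 Divergence

Use polar coordinates $(r,\vartheta)$ and write $s=\sin\vartheta$. Fix a smooth nondecreasing function $B$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $K\ge1$ and a constant $s_0>0$ chosen below, let
$$\varphi(u)=r^2\big(3-s-B(K(s-s_0))\big).$$
This function is even in $u_1$, homogeneous of degree two, and has a $CK^2$-Lipschitz gradient. Also, $r^2\le\varphi\le4r^2$ and $\langle\nabla\varphi,u\rangle=2\varphi$. Hence $\|\nabla\varphi\|^2\ge4\varphi$. This inequality passes to the objective of Lemma 5, which is therefore $2$-PL with a unique minimizer.

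It remains to check condition (c). Along $\dot u=\mathbf i-\nabla\varphi(u)$,
$$|\dot r|\le1+8r,\qquad\dot s=A+K\cos^2\vartheta\,B'(K(s-s_0)),\qquad A:=\cos^2\vartheta-\frac{s\cos\vartheta}r.$$

First omit the term $B$. The flow from $0$ then has $u_1=t+\mathcal O(t^2)$ and $u_2=t^2/2+\mathcal O(t^3)$, so $A\to1/2$ as $t\downarrow0$. Fix $t_*>0$ such that $A>1/4$ and $\cos\vartheta>1/2$ on $(0,t_*]$, and set $s_0=s(t_*)$. Since $s$ increases on this interval, restoring $B$ does not change the flow up to time $t_*$.

In a fixed neighbourhood of $u(t_*)$, we have $\dot s\ge1/4$, $\cos\vartheta\ge1/2$ and $r\ge r(t_*)/2$. The bound on $\dot r$ does not depend on $K$. For large $K$, the variable $s$ therefore crosses $[s_0,s_0+1/K]$ within time $4/K$, without the flow leaving this neighbourhood. At some time $T$ during the crossing, $B'=1$, and then
$$\|\nabla\varphi(u(T))\|\ge rK\cos\vartheta\ge r(t_*)K/4.$$
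Apply Lemma 5 with $g=r(t_*)K/4$, taking $K$ to be a sufficiently small universal multiple of $\sqrt\kappa$. □

## F Proof of Theorem 4

### F.1 Quadratic Objectives

Let $A=\nabla^2f$, $B=(I-\eta A)^m$, $Q=(I-B)^{-1}$ and $g_k=\nabla f(X_k)$. By (1),
$$g_{k+1}=Bg_k-(I-B)e-\eta A\sum_{j<m}(I-\eta A)^{m-1-j}\zeta_j.\tag{12}$$
All cross moments between these terms vanish. Put $W_k=\mathbb E\langle g_k,Qg_k\rangle$, and note that
$$Q-BQB=I+B\succeq I,\qquad(I-B)Q(I-B)\preceq I.$$

For $0<x\le\beta^2$, the inequality $(1-x)^i\le(1+ix)^{-1}$ gives
$$\frac{x^2(1-x)^{2i}}{1-(1-x)^m}\le x^2(1-x)^{2i}\Big(1+\frac1{mx}\Big)\le\frac{\beta^4}{(1+i\beta^2)^2}+\frac{\beta^2}m.$$
The right side sums over $0\le i<m$ to at most $3\beta^2$. The inner noise thus contributes at most $12\beta^2\bar S$ to $W_{k+1}$.

The hypothesis implies $\sigma_1^2<n$ and $\beta\sigma_1<1/14$, so (3) gives $\bar S\le36\sigma_1^2a_k$. Hence
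$$W_{k+1}\le W_k-\Big(1-\sigma_1^2\big(\tfrac1n+432\beta^2\big)\Big)a_k.$$
Since $a_k\le W_k\le(1+\frac1{\mu\tau})a_k$, convergence is linear.

### F.2 Geometric Loop Length

Let $\bar m=\mathbb Em$ and $\bar\tau=\bar m\eta$, and extend the inner loop to all $j\ge0$. By (11), $\delta_j$ grows at most linearly in $j$. All expectations below are therefore finite, by induction on $k$.

We use the identity behind SCSG [LJ17, LJCJ17], which follows by shifting the geometric series:
$$\mathbb E_m[\delta_{m+1}-\delta_m]=(\mathbb E_m\delta_m-\delta_0)/\bar m.$$
Average (11) at $j=m$, and put $W_k=(1-2\beta^2\sigma_1^2)a_k+2\Delta_k/\bar\tau$. This gives
$$W_{k+1}\le W_k-\Big(1-\sigma_1^2\big(\tfrac1n+4\beta^2\big)\Big)a_k.$$
By the PL inequality, $2\Delta_k/\bar\tau\le W_k\le(1+\frac1{\mu\bar\tau})a_k$, so convergence is linear.

### F.3 Necessity

Take $f(x)=Lx^2/2$ and $F(x,\xi)=(1+\sigma_1\xi)f(x)$, where $\xi$ is a uniform sign, and let $X_1\ne0$. Keeping only the snapshot error in (12),
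$$a_{k+1}\ge\frac{\sigma_1^2}n\,\mathbb E_m\big[(1-(1-\eta L)^m)^2\big]\,a_k.$$
The expectation tends to $1$ as $m$, or its geometric-distribution mean $\bar m$, tends to infinity. This proves divergence for $n<\sigma_1^2$. □

In particular, take $\mu=L=1$, $n=1$ and $\sigma_1^2=2$. For every $\eta$ and $m$ allowed by [Sah22, Theorem 1], we have $m\eta\ge3/2$, so the growth factor is at least $2(1-\exp(-3/2))^2>1.2$.
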